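\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\deq{\triangleq}
\def\d{{\mathrm d}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\sX{{\mathsf X}}
\def\cF{{\mathcal F}}
\def\cM{{\mathcal M}}
\def\bdelta{{\boldsymbol{\delta}}}
\def\Var{\operatorname{Var}}
\newcommand{\hyb}[1]{\left\langle #1\right\rangle_i}

\title{Concentration without Independence or Boundedness:\\
Bernstein, Fuk--Nagaev and Rosenthal Inequalities\\ from Wasserstein Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Raginsky proved a Gaussian concentration inequality for Lipschitz functions of dependent random variables. It measures dependence by Wasserstein matrices, and it measures the size of each variable by the diameter of its state space. We show that, with the same matrices, diameters can be replaced by second moments, at the cost of an additive term governed by the largest coordinate. The metrics may be unbounded, and nothing is required of the conditional laws beyond the Wasserstein matrices and finite first moments. Our inequality contains theirs, with its constant, as a special case. When the matrix has bounded row sums, it gives Bernstein, Fuk--Nagaev and Rosenthal inequalities for $1$-Lipschitz functions under assumptions on the one-dimensional marginals alone. Examples show that the constant in the Gaussian term is optimal, and that the additive term has the right order in the tail of the largest coordinate and in the row sums.
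\end{abstract}

\section{Introduction}

The deviations of a sum of independent random variables have two regimes. Moderate deviations are Gaussian and are governed by the variance, while large ones are governed by the biggest summand. The inequalities of Bernstein, Fuk--Nagaev \cite{FN} and Rosenthal describe this picture under different moment assumptions. Those of Hoeffding and McDiarmid are coarser, since they see only the ranges of the variables.

For nonlinear functions of dependent variables, the general theory is mostly of the coarser kind. Marton's inequality for contracting Markov chains \cite{Marton} was followed by martingale and coupling bounds for general processes \cite{CCKR,KRam}. Kontorovich and Raginsky \cite{KR} unified these by means of Wasserstein matrices; for recent inequalities of the same type, see \cite{AD,Li}. Their main theorem charges each coordinate the full diameter of its state space. It is therefore void for unbounded metrics, and it gains nothing when the coordinates have small variance. Li \cite{Li} lists a variance-sensitive version as an open direction.

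The known refinements use additional structure. A transportation inequality or a subgaussian bound for the conditional laws, uniformly in the past, can stand in for the diameter \cite{DGW,Kon}, \cite[Thm.~4.3]{KR}. Ollivier \cite{Oll} and Joulin and Ollivier \cite{JO} obtain Bernstein-type bounds for contracting chains with bounded steps whose local variance has a Lipschitz majorant. Dedecker and Fan \cite{DF} prove Bernstein, Fuk--Nagaev and Rosenthal inequalities for iterated random functions, when the effect of the noise is bounded independently of the state; see \cite{DDF} for state-dependent noise. Other variance-sensitive bounds rely on square roots of mixing coefficients \cite{Samson}, on mixing times \cite{Paulin}, on negative dependence \cite{PP}, or, for sums, on a prescribed mixing rate \cite{MPR}.

This paper shows that the Wasserstein matrices themselves suffice. The simplest case of our result reads as follows. Suppose that the matrix $G$ in \eqref{eq:G} below has row sums at most $g$, and that $f$ is $1$-Lipschitz in each argument. Let $r_i$ be the distance from $X_i$ to a fixed point. Then, for all $p\ge2$,
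\begin{equation}\label{eq:intro}
\big\|(f-\E f)_+\big\|_p\le 2g\Big(p\sum_i\E r_i^2\Big)^{1/2}+8\pi g^2p\,\big\|\max_i r_i\big\|_p .
\end{equation}
For martingales, an inequality of this shape is due to Pinelis \cite{Pinelis}, but it involves the $L^p$ norm of the conditional square function. In \eqref{eq:intro}, the conditional variances have disappeared, although our assumptions give no pointwise bound on them. The Marcinkiewicz--Zygmund inequality for martingales \cite{Rio09} also avoids conditional variances, but it has $\|r_i\|_p$ instead of $\|r_i\|_2$ in the leading term. We derive \eqref{eq:intro} from a single tail bound, Theorem~\ref{thm:main}, which also contains the main theorem of \cite{KR}. To our knowledge, neither bound was known at this level of generality.

Several ingredients of the proof are borrowed. We condition on a rare event and pay in relative entropy, as in \cite{Marton}, using a weighted Pinsker inequality in the spirit of Bolley and Villani \cite{BV}. We control the quadratic variation by applying the Lipschitz estimate to it a second time, as in \cite{Oll,JO}. We bound conditional means on rare events, as Rio does in \cite{Rio17}. The step that handles unbounded variables is Lemma~\ref{lem:entropy}: the entropy available to jumps above a given level is controlled by the probability of reaching that level. Its proof uses a splitting at record times, which goes back to Davis \cite{Davis}, and Garsia's energy inequality \cite{Garsia}.

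Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:entropy} contains the entropy estimate. We prove the main theorem in Section~\ref{sec:main}. Section~\ref{sec:action} gives applications and the examples that show sharpness, and Section~\ref{sec:open} collects some remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Product spaces}

We follow the setting of \cite{KR}. For $i\in[n]\deq\{1,\ldots,n\}$, let $\sX_i$ be a Polish space with a measurable metric $\rho_i$. We give $\sX=\prod_i\sX_i$ the metric $\rho=\sum_i\rho_i$. Let $X$ have law $\mu$ on $\sX$, and write $x^{[i]}=(x_1,\ldots,x_i)$ and $\cF_i=\sigma(X^{[i]})$. All functions are measurable, and $\PP$, $\E$ and $\|\cdot\|_p$ refer to $\mu$. Vector and matrix inequalities, written $\preceq$, are entrywise. The \emph{local oscillation} $\delta_i(h)$ of $h:\sX\to\R$ is its Lipschitz constant in $x_i$, uniformly in the other coordinates, and $\bdelta(h)\deq(\delta_i(h))_{i\in[n]}$.

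\subsection{Wasserstein matrices}

Fix regular versions of the conditional laws of $\mu$ given $X^{[i]}$. We assume throughout that $\mu$ and each of these laws has a finite first moment. No uniformity is required, and the assumption is automatic for bounded metrics. For Lipschitz $h$, put
\[
K^{(i+1)}h(x)\deq\E\big[h(X)\,\big|\,X^{[i]}=x^{[i]}\big],\qquad 0\le i\le n,
\]
so that $K^{(1)}h=\E h$ and $K^{(n+1)}h=h$. A nonnegative matrix $V^{(i)}$ is a \emph{Wasserstein matrix} for $K^{(i)}$ if $\bdelta(K^{(i)}h)\preceq V^{(i)}\bdelta(h)$ for all Lipschitz $h$. Given such matrices, set $G_{ij}\deq V^{(i+1)}_{ij}$. Then
\begin{equation}\label{eq:G}
\delta_i\big(K^{(i+1)}h\big)\le\big(G\bdelta(h)\big)_i\qquad\text{for all $i\in[n]$ and all Lipschitz $h$.}
\end{equation}
From now on, $G$ is any nonnegative matrix that satisfies \eqref{eq:G}. Taking $h(x)=\rho_i(x_i,o)$ shows that $G_{ii}\ge1$ unless $\sX_i$ is a single point.

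The main theorem of \cite[Thm.~4.2]{KR} assumes that each $\sX_i$ has finite diameter $\|\rho_i\|$. With $\Gamma_{ij}\deq\|\rho_i\|G_{ij}$, it states that
\begin{equation}\label{eq:KR}
\PP\{|f-\E f|\ge t\}\le2\exp\Big(-\frac{2t^2}{\|\Gamma\bdelta(f)\|_{\ell^2}^2}\Big).
\end{equation}

\subsection{Radii}

A \emph{system of radii} is a sequence of nonnegative Lipschitz functions $r_i=r_i(x^{[i]})$, $i\in[n]$, such that
\begin{equation}\label{eq:radius}
\rho_i(y,z)\le r_i(x^{[i-1]},y)+r_i(x^{[i-1]},z)\qquad\text{for all $x^{[i-1]}$ and all $y,z\in\sX_i$.}
\end{equation}
Its \emph{sensitivity matrix} $L$ has entries $L_{ki}\deq\delta_k(r_i)$. We will use three choices.
\begin{itemize}
\item If $\rho_i$ is bounded, we may take the constant $r_i=\|\rho_i\|/2$. Then $L=0$.
\item For any points $o_i\in\sX_i$, we may take $r_i=\rho_i(x_i,o_i)$. Then $L\preceq I$.
\item If $\sX_i\subseteq\R$ with the usual metric, we may take $r_i=|x_i-m_i(x^{[i-1]})|$, where $m_i$ is any Lipschitz predictor of $X_i$.
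\end{itemize}

\subsection{A tail functional}

For a random variable $Z\ge0$ and $q\in(0,1]$, define
\begin{equation}\label{eq:J}
J_Z(q)\deq\int_0^\infty\log\Big(1+\frac{\PP\{Z>\tau\}}{q}\Big)\,\d\tau .
\end{equation}
This is nonincreasing in $q$ and is at most $\E Z/q$. It is also monotone and positively homogeneous in $Z$.

\begin{lemma}\label{lem:J}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] If $Z\le b$, then $J_Z(q)\le b\log(2/q)$.
\item[(b)] If $\PP\{Z>\tau\}\le(m/\tau)^p$ for all $\tau>0$, then $J_Z(q)\le\frac\pi2\,p\,m\,q^{-1/p}$.
\item[(c)] $\|J_Z\|_{L^p(0,1)}\le\frac\pi2\,p\,\|Z\|_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Let $R(u)\deq\inf\{\tau\ge0:\PP\{Z>\tau\}\le u\}$ for $u>0$. Then $R(u)>\tau$ if and only if $u<\PP\{Z>\tau\}$, so Fubini's theorem gives
\[
J_Z(q)=\int_0^\infty\frac{R(u)}{q+u}\,\d u=\int_0^\infty\frac{R(qs)}{1+s}\,\d s .
\]
We also have $\int_0^\infty s^{-1/p}(1+s)^{-1}\d s=\pi/\sin(\pi/p)\le\pi p/2$. Part (b) follows because $R(u)\le mu^{-1/p}$. Part (c), which is Hilbert's inequality, follows from Minkowski's inequality, because $q\mapsto R(qs)$ has $L^p(0,\infty)$ norm $s^{-1/p}\|Z\|_p$.
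\end{proof}

\section{Rare events and entropy}\label{sec:entropy}

In this section we estimate how much the conditional laws change when we condition on an event. No assumption on the dependence is needed.

Fix an event $A$ with $q\deq\mu(A)>0$, and let $\nu\deq\mu(\cdot|A)$. Put $Q_i\deq\PP\{A|\cF_i\}$ and $u_i\deq Q_i/Q_{i-1}$. We set $u_i=1$ where $Q_{i-1}=0$; there, $Q_i=0$ almost surely. For an $\cF_i$-measurable $Z$ that is nonnegative or integrable, define
\[
\hyb{Z}\deq q^{-1}\E[Q_{i-1}Z].
\]
This is the mean of $Z$ when the first $i-1$ coordinates follow $\nu$ and the $i$th follows the conditional law under $\mu$. We have $\hyb{u_iZ}=\E_\nu Z$ and $\hyb{Z}=\E_\nu\big[\E[Z|\cF_{i-1}]\big]$. Hence, for integrable $Z$,
\begin{equation}\label{eq:drift}
\E_\nu\big[Z-\E[Z|\cF_{i-1}]\big]=\hyb{(u_i-1)Z}.
\end{equation}
We measure the distance from $u_i$ to $1$ with the function
\[
\Delta(u)\deq\frac{3(u-1)^2}{2(u+2)},\qquad u\ge0,
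\]
which is familiar from a standard proof of Pinsker's inequality.

\begin{lemma}\label{lem:scalar}
For all $u,y\ge0$ and $\alpha>0$,
\begin{gather}
\Delta(u)\le u\log u-u+1,\qquad \Delta(u)\le\tfrac34+\tfrac32u,\label{eq:Delta}\\
y|u-1|\le\alpha\Delta(u)+\frac{y^2}{2\alpha}\cdot\frac{u+2}{3}.\label{eq:amgm}
\end{gather}
\end{lemma}

\begin{proof}
The function $2(u+2)(u\log u-u+1)-3(u-1)^2$ vanishes at $u=1$, together with its derivative. Its second derivative is $4(\log u+1/u-1)\ge0$. This proves the first inequality. The second is $(u-1)^2\le(u+2)(u+\frac12)$, and the third is the inequality of arithmetic and geometric means.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $Y_i\ge0$ be $\cF_i$-measurable, and let $Y^*\deq\max_iY_i$. Then
\[
\sum_{i=1}^n\hyb{\Delta(u_i)}\le\log\frac1q,
\qquad
\sum_{i=1}^n\hyb{Y_i\Delta(u_i)}\le\frac{24}{5}\,J_{Y^*}(q).
\]
\end{lemma}

\begin{proof}
Under $\nu$, all the $Q_i$ are positive and $Q_n=1$. Each $\log Q_i$ is $\nu$-integrable, because $Q_i\log Q_i$ is bounded. For $C\in\cF_{i-1}$, we have $\hyb{\1_C(u_i-1)}=0$, so \eqref{eq:Delta} gives
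\begin{equation}\label{eq:step}
\hyb{\1_C\Delta(u_i)}\le\E_\nu[\1_C\log u_i].
\end{equation}
Taking $C=\sX$ and summing over $i$ proves the first claim.

For the second claim, fix $\tau\ge0$. Let $\sigma$ be the first index $i$ with $Y_i>\tau$, and let $\sigma=\infty$ if there is none. Put $B\deq\{\sigma<\infty\}=\{Y^*>\tau\}$ and $\ell\deq\log(1+\mu(B)/q)$. We have $\1\{Y_i>\tau\}\le\1\{\sigma<i\}+\1\{\sigma=i\}$, and we treat the two terms separately.

For the times after $\sigma$, \eqref{eq:step} and Jensen's inequality give
\[
\sum_i\hyb{\1\{\sigma<i\}\Delta(u_i)}
\le\E_\nu\Big[\1_B\log\frac1{Q_\sigma}\Big]
\le\log\Big(1+\E_\nu\frac{\1_B}{Q_\sigma}\Big)\le\ell .
\]
The last step holds because $\E_\nu[\1\{\sigma=i\}/Q_i]\le\PP\{\sigma=i\}/q$ for each $i$.

For the time $\sigma$ itself, put $\lambda_i\deq\PP\{\sigma=i|\cF_{i-1}\}$ and $\Lambda\deq\sum_i\lambda_i$. The second bound in \eqref{eq:Delta} gives
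\[
\sum_i\hyb{\1\{\sigma=i\}\Delta(u_i)}\le\tfrac32\nu(B)+\tfrac34\E_\nu\Lambda .
\]
Here $\nu(B)\le\min\{1,\mu(B)/q\}\le\ell/\log2$. To bound $\E_\nu\Lambda$, note that $\E[\sum_{j\ge i}\lambda_j|\cF_{i-1}]\le1$ for every $i$. Summing out one index at a time, starting with the last, we obtain
\[
\E\Lambda^k\le k!\sum_{i_1\le\cdots\le i_k}\E[\lambda_{i_1}\cdots\lambda_{i_k}]\le k!\,\E\Lambda=k!\,\mu(B),\qquad k\ge1 .
\]
Thus $\E[e^{\Lambda/2}-1]\le\mu(B)$, and Jensen's inequality yields
\[
\E_\nu\Lambda\le2\log\big(1+\E_\nu[e^{\Lambda/2}-1]\big)\le2\ell .
\]
Altogether,
\[
\sum_i\hyb{\1\{Y_i>\tau\}\Delta(u_i)}\le\Big(1+\frac{3}{2\log2}+\frac32\Big)\ell\le\frac{24}{5}\,\ell .
\]
Integrating over $\tau$ completes the proof.
\end{proof}

\section{The martingale method without diameters}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G$ satisfy \eqref{eq:G}, let $(r_i)$ be a system of radii with sensitivity matrix $L$, and let $f$ be Lipschitz. Choose a vector $w$ and a number $\kappa\ge0$ such that
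\begin{equation}\label{eq:w}
G\bdelta(f)\preceq w,\qquad GLw\preceq\kappa w .
\end{equation}
Put
\[
Y_i\deq w_ir_i(X^{[i]}),\qquad Y^*\deq\max_iY_i,\qquad v\deq\sum_{i=1}^n\E Y_i^2,
\]
and assume that $v<\infty$. Then, for all $q,\varepsilon\in(0,1)$,
\begin{equation}\label{eq:main}
\PP\bigg\{f-\E f>\frac{1}{1-\varepsilon}\Big(\sqrt{2v\log(1/q)}+\frac{4\kappa}{\varepsilon}\,J_{Y^*}(q)\Big)\bigg\}\le q .
\end{equation}
The same bound holds for $\E f-f$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:w} can always be met. For any $\kappa$ larger than the spectral radius of $GL$, we may take $w=\sum_{k\ge0}(GL/\kappa)^kG\bdelta(f)$. If $G\bdelta(f)$ has positive entries, we may instead take $w=G\bdelta(f)$ and $\kappa=\max_i(GLw)_i/w_i$.
\end{remark}

The proof uses the Wasserstein matrices twice: once for $f$, and once for a Lipschitz substitute for the quadratic variation. For $c\ge0$, let $\cM(c)$ be the set of random variables of the form
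\[
\sum_{i=1}^n\big(\xi_i-\E[\xi_i|\cF_{i-1}]\big),\qquad\text{where $\xi_i$ is $\cF_i$-measurable and $|\xi_i|\le cY_i$ a.s.}
\]

\begin{lemma}\label{lem:class}
Under the assumptions of Theorem~\ref{thm:main}, $f-\E f\in\cM(1)$. Moreover, if $\chi:[0,\infty)\to\R$ is $l$-Lipschitz, then both
\[
Z_1\deq\sum_i\big(\chi(Y_i)-\E\chi(Y_i)\big)\qquad\text{and}\qquad
Z_2\deq\sum_i\big(\chi(Y_i)-\E[\chi(Y_i)|\cF_{i-1}]\big)
\]
belong to $\cM(l\kappa)$.
\end{lemma}

\begin{proof}
We first show that, if $h_i$ is an integrable function of $x^{[i]}$ with $\delta_i(h_i)\le cw_i$ for each $i$, then
\begin{equation}\label{eq:member}
\sum_i\big(h_i-\E[h_i|\cF_{i-1}]\big)\in\cM(c).
\end{equation}
Write $x$ for $x^{[i-1]}$. By \eqref{eq:radius},
\[
h_i(x,y)-cY_i(x,y)\le h_i(x,z)+cY_i(x,z)\qquad\text{for all }y,z\in\sX_i .
\]
Let $b_i(x)$ be the essential supremum of the left-hand side, when $y$ follows the conditional law of $X_i$ given $x$. This is a finite measurable function of $x$, and $|h_i-b_i|\le cY_i$ almost surely. So \eqref{eq:member} holds with $\xi_i=h_i-b_i$.

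Taking $h_i=K^{(i+1)}f$ and using \eqref{eq:G} and \eqref{eq:w} gives $f-\E f\in\cM(1)$. Next, the function $\Phi\deq\sum_j\chi(Y_j)$ satisfies $\bdelta(\Phi)\preceq lLw$. Therefore
\[
\delta_i\big(K^{(i+1)}\Phi\big)\le l\,(GLw)_i\le l\kappa w_i ,
\]
and taking $h_i=K^{(i+1)}\Phi$ gives $Z_1\in\cM(l\kappa)$. Finally, either $G_{ii}\ge1$ or $L_{ii}=0$, so
\[
\delta_i(\chi(Y_i))\le lL_{ii}w_i\le l\,(GLw)_i\le l\kappa w_i .
\]
Taking $h_i=\chi(Y_i)$ gives $Z_2\in\cM(l\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t(q)$ denote the threshold in \eqref{eq:main}, defined for $q\in(0,1]$. We claim that
\begin{equation}\label{eq:cvar}
\E[f-\E f\,|\,A]\le t(\mu(A))\qquad\text{for every event $A$ with $\mu(A)>0$.}
\end{equation}
This implies \eqref{eq:main}. Indeed, if $A=\{f-\E f>t(q)\}$ had probability greater than $q$, then the monotonicity of $t$ would give $t(q)<\E[f-\E f|A]\le t(\mu(A))\le t(q)$. The lower tail follows by replacing $f$ with $-f$.

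To prove \eqref{eq:cvar}, we use the notation of Section~\ref{sec:entropy}, with $q=\mu(A)$. Put
\[
U\deq\sum_i\hyb{Y_i\,|u_i-1|}.
\]
This is finite, since $U\le2q^{-1}\sum_i\E Y_i$. By \eqref{eq:drift},
\begin{equation}\label{eq:U}
|\E_\nu Z|\le cU\qquad\text{for every }Z\in\cM(c).
\end{equation}
In particular $\E_\nu[f-\E f]\le U$, so it suffices to show that $U\le t(q)$.

Fix $a,b>0$, and define
\[
\chi(y)\deq\frac{y^2}{2(a+by)},\qquad y\ge0 .
\]
Then $\chi(y)\le y^2/(2a)$, and
\[
\chi'(y)=\frac1{2b}\Big(1-\frac{a^2}{(a+by)^2}\Big)\in\Big[0,\frac1{2b}\Big].
\]
Apply \eqref{eq:amgm} with $y=Y_i$, $u=u_i$ and $\alpha=a+bY_i$, and sum over $i$. By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:split}
U\le a\log\frac1q+\frac{24}{5}\,b\,J_{Y^*}(q)+\sum_i\hyb{\chi(Y_i)\,\frac{u_i+2}{3}} .
\end{equation}
Let $Z_1,Z_2$ be as in Lemma~\ref{lem:class}, with $l=1/(2b)$. Since $(u+2)/3=u-\frac23(u-1)$, identity \eqref{eq:drift} shows that the last sum in \eqref{eq:split} equals
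\[
\sum_i\E\chi(Y_i)+\E_\nu Z_1-\tfrac23\E_\nu Z_2 .
\]
By \eqref{eq:U}, this is at most
\[
\frac{v}{2a}+\Big(1+\frac23\Big)\frac{\kappa}{2b}\,U=\frac{v}{2a}+\frac{5\kappa}{6b}\,U .
\]
Hence, for every $b>5\kappa/(6\varepsilon)$,
\[
(1-\varepsilon)U\le a\log\frac1q+\frac{v}{2a}+\frac{24}{5}\,b\,J_{Y^*}(q).
\]
Taking the infimum over $a$ and $b$ gives $U\le t(q)$.
\end{proof}

Let us check that Theorem~\ref{thm:main} contains \eqref{eq:KR}. Suppose that the metrics are bounded, and take the constant radii $r_i=\|\rho_i\|/2$. Since $L=0$, we may take $\kappa=0$ and $w=G\bdelta(f)$, which gives $v=\frac14\|\Gamma\bdelta(f)\|_{\ell^2}^2$. Letting $\varepsilon\to0$ in \eqref{eq:main} yields $\PP\{f-\E f\ge t\}\le e^{-t^2/(2v)}$, and likewise for the lower tail. This is exactly \eqref{eq:KR}. With other radii, we obtain the three classical inequalities.

\begin{corollary}\label{cor:three}
Under the assumptions of Theorem~\ref{thm:main}, the following hold for $f$ and for $-f$.
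\begin{enumerate}
\item[(a)] {\rm(Bernstein)} If $Y^*\le b$, then, with probability at least $1-q$,
\[
f-\E f\le2\sqrt{2v\log(1/q)}+16\kappa b\log(2/q).
\]
\item[(b)] {\rm(Fuk--Nagaev)} If $p\ge2$ and $\PP\{Y^*>\tau\}\le(m/\tau)^p$ for all $\tau>0$, then, for all $t>0$,
\[
\PP\{f-\E f>t\}\le\exp\Big(-\frac{t^2}{32v}\Big)+\Big(\frac{16\pi\kappa pm}{t}\Big)^p .
\]
\item[(c)] {\rm(Rosenthal)} For all $p\ge2$,
\[
\|(f-\E f)_+\|_p\le2\sqrt{pv}+8\pi\kappa p\,\|Y^*\|_p .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
With $\varepsilon=1/2$, the threshold in \eqref{eq:main} is
\[
t(q)=2\sqrt{2v\log(1/q)}+16\kappa J_{Y^*}(q).
\]
Part (a) follows from Lemma~\ref{lem:J}(a). For (b), let $q$ be the right-hand side of the claimed bound; we may assume that $0<q<1$. By Lemma~\ref{lem:J}(b), each term of $t(q)$ is at most $t/2$. For (c), inequality \eqref{eq:main} says that the decreasing rearrangement of $(f-\E f)_+$ is at most $t(\cdot)$. Its $L^p(0,1)$ norm is then bounded by Lemma~\ref{lem:J}(c) and the estimate $\int_0^1\log^{p/2}(1/q)\,\d q\le(p/2)^{p/2}$, which holds for $p\ge2$.
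\end{proof}

\section{The method in action}\label{sec:action}

Every construction of Wasserstein matrices can be used in Theorem~\ref{thm:main}, including those obtained in \cite[Sec.~5]{KR} from Dobrushin's comparison theorem and from couplings.

\subsection{Bounds in terms of the marginals}\label{sec:marg}

Fix points $o_i\in\sX_i$, and put
\[
r_i\deq\rho_i(X_i,o_i),\qquad r^*\deq\max_ir_i,\qquad\Sigma\deq\sum_i\E r_i^2 .
\]
We assume that $\Sigma<\infty$. Since $\PP\{r^*>\tau\}\le\sum_i\PP\{r_i>\tau\}$, all the bounds below can be evaluated from the one-dimensional marginals of $\mu$.

\begin{corollary}\label{cor:marg}
Let $G$ satisfy \eqref{eq:G} and have row sums at most $g$.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz, then \eqref{eq:intro} holds for all $p\ge2$, and, with probability at least $1-q$,
\begin{equation}\label{eq:marg}
f-\E f\le2g\sqrt{2\Sigma\log(1/q)}+16g^2J_{r^*}(q).
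\end{equation}
\item[(b)] Suppose that the column sums of $G$ are also at most $g$. Let $p\ge2$, and suppose that $\|r_i\|_2\le s$ and $\|r_i\|_p\le m$ for all $i$. Then, for every Lipschitz $f$,
\[
\|(f-\E f)_+\|_p\le4s\sqrt p\,\|G\bdelta(f)\|_{\ell^2}+32\pi g\,p\,m\,\|G\bdelta(f)\|_{\ell^p}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $L\preceq I$. For (a), take $w_i=g$, $\kappa=g$ and $\varepsilon=1/2$. For (b), take $\kappa=2g$ and $w=\sum_{k\ge0}(G/2g)^kG\bdelta(f)$. By Schur's test, $G$ has norm at most $g$ on $\ell^2$ and on $\ell^p$, so the norm of $w$ is at most twice that of $G\bdelta(f)$ in each of these spaces. Now apply Corollary~\ref{cor:three}(c), with $v\le s^2\|w\|_{\ell^2}^2$ and $\|Y^*\|_p\le m\|w\|_{\ell^p}$.
\end{proof}

The gain is already visible for the Hamming metric. By \cite[Sec.~5.2]{KR}, we may then take for $G$ the upper-triangular matrix of $\eta$-mixing coefficients of \cite{KRam}, with unit diagonal. Here $\Sigma$ is the expected number of coordinates with $X_i\ne o_i$, and \eqref{eq:marg} gives
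\begin{equation}\label{eq:ham}
f-\E f\le2g\sqrt{2\Sigma\log(1/q)}+16g^2\log(2/q)
\end{equation}
with probability at least $1-q$. Under the same assumptions, \eqref{eq:KR} gives the one-sided bound $g\sqrt{n\log(1/q)/2}$. Unlike that bound, \eqref{eq:ham} does not involve $n$. Pemantle and Peres \cite{PP} proved an inequality of the form \eqref{eq:ham} for strongly Rayleigh measures. Samson's method \cite{Samson} requires control of the entrywise square root of $G$, whose norm can grow with $n$ while $g$ stays bounded. This happens, for instance, when $G_{ij}=(j-i)^{-3/2}$ for $j>i$.

\subsection{Sequentially specified laws}

Suppose that $\mu$ is generated by kernels $\mu_j(\cdot|x^{[j-1]})$ with finite first moments. Let $W_j$ be the $L^1$ Wasserstein distance on $\sX_j$, and assume that
\begin{equation}\label{eq:H}
W_j\big(\mu_j(\cdot|x^{[j-1]}),\mu_j(\cdot|y^{[j-1]})\big)\le\sum_{k<j}H_{kj}\,\rho_k(x_k,y_k)
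\end{equation}
for a nonnegative, strictly upper-triangular matrix $H$. It is known that \eqref{eq:G} then holds with $G=(I-H)^{-1}$; compare \cite{Li}. Indeed, integrating a function of $x^{[j]}$ against $\mu_j$ increases its $k$th local oscillation by at most $H_{kj}$ times its $j$th. So the numbers $\gamma_i\deq\delta_i(K^{(i+1)}h)$ satisfy $\gamma\preceq\bdelta(h)+H\gamma$, which gives $\gamma\preceq(I-H)^{-1}\bdelta(h)$.

For real variables, we can measure each coordinate from its conditional mean.

\begin{corollary}\label{cor:innov}
Let $\sX_j\subseteq\R$ carry the usual metric, let each $X_j$ be square-integrable, and assume \eqref{eq:H}. Let $f$ be Lipschitz, and suppose that $w\deq(I-H)^{-1}\bdelta(f)$ has positive entries. Then \eqref{eq:main} holds with
\[
Y_j=w_j\big|X_j-\E[X_j|\cF_{j-1}]\big|,\qquad
v=\sum_jw_j^2\,\E\Var(X_j|\cF_{j-1}),\qquad
\kappa=2\max_i\frac{(Gw)_i}{w_i},
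\]
where $G=(I-H)^{-1}$. If, in addition, $\E[X_j|\cF_{j-1}]=a_j+\sum_kH_{kj}X_k$ for constants $a_j$, then
\[
v=\Var\Big(\sum_j\delta_j(f)X_j\Big).
\]
\end{corollary}

\begin{proof}
Let $m_j$ be the mean of $\mu_j(\cdot|x^{[j-1]})$, and take $r_j=|x_j-m_j|$. By \eqref{eq:H}, $L\preceq I+H$, so $GL\preceq2G-I$. This gives the first claim. In the linear case, $\sum_j\delta_j(f)(X_j-\E X_j)=\sum_jw_j(X_j-m_j)$, and the terms on the right are orthogonal.
\end{proof}

The linear case includes Poisson autoregressions, in which $\mu_j$ is Poisson with mean $a_j+\sum_kH_{kj}x_k$ and $a_j\ge0$. In such models, the variance parameter for a nonlinear function is the exact variance of the linear statistic with the same Lipschitz coefficients.

\subsection{Contracting Markov chains}

Let $X$ be a Markov chain, not necessarily homogeneous or stationary. Assume that its initial law and its kernels $P_i$ have finite first moments, and that
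\begin{equation}\label{eq:chain}
W_{i+1}\big(P_i(x,\cdot),P_i(y,\cdot)\big)\le\theta\rho_i(x,y)
\end{equation}
for some $\theta<1$. Corollary~\ref{cor:marg} applies with $g=1/(1-\theta)$. Grouping the coordinates into blocks, as in \cite{Paulin}, improves the dependence on $\theta$. We keep the notation of Section~\ref{sec:marg}.

\begin{corollary}\label{cor:chain}
There is an absolute constant $C$ with the following property. If \eqref{eq:chain} holds and $f$ is $1$-Lipschitz, then, with probability at least $1-q$,
\[
|f-\E f|\le C\sqrt{\frac{\Sigma\log(2/q)}{1-\theta}}+\frac{C}{1-\theta}\,J_{r^*}(q/2).
\]
Moreover, for all $p\ge2$,
\[
\|f-\E f\|_p\le C\sqrt{\frac{p\,\Sigma}{1-\theta}}+\frac{Cp}{1-\theta}\,\|r^*\|_p .
\]
\end{corollary}

\begin{proof}
Let $m\deq\lceil2/(1-\theta)\rceil\le3/(1-\theta)$. Choose a residue class $E\subseteq[n-1]$ modulo $m$ with $\sum_{e\in E}\E r_e^2\le\Sigma/m$, and cut $[n]$ into blocks after each $e\in E$. Give a block $B$ that ends at $e\in E$ the metric $\sum_{i\in B}\rho_i+m\rho_e$. Give the last block the metric $\sum_{i\in B}\rho_i$. Then $f$ is still $1$-Lipschitz.

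Let $h$ be a $1$-Lipschitz function of the block that follows $e$. That block is either the last one or has length exactly $m$. Hence the conditional mean of $h$ given $X_e$ has $\rho_e$-Lipschitz constant at most
\[
\sum_{k\ge1}\theta^k+m\theta^m\le\frac m2+m\exp(-2)\le\frac{2m}{3}.
\]
So the blocks form a Markov chain that contracts by the factor $2/3$ in the block metrics, and Corollary~\ref{cor:marg}(a) applies to it with $g=3$. Let $\tilde r_B$ be the block distance from $(X_i)_{i\in B}$ to $(o_i)_{i\in B}$. Then $\tilde r_B\le2mr^*$, and
\[
\sum_B\E\tilde r_B^2\le2m\Sigma+2m^2\sum_{e\in E}\E r_e^2\le4m\Sigma .
\]
Applying Corollary~\ref{cor:marg}(a) to $f$ and to $-f$ gives both bounds.
\end{proof}

No bound on the steps is needed, and the chain need only contract in the $L^1$ sense. Consider, for example, the stationary ARCH chain $X_{i+1}=(a+bX_i^2)^{1/2}\zeta_{i+1}$, where $a>0$, $0<b<1$, and the $\zeta_i$ are independent standard Gaussians. It satisfies \eqref{eq:chain} with $\theta=\sqrt b\,\E|\zeta_1|$. Its marginal satisfies $\PP\{|X_1|>\tau\}\le C\tau^{-p}$, where $p>2$ solves $b^{p/2}\E|\zeta_1|^p=1$ \cite{Goldie}. By Lemma~\ref{lem:J}(b), every $1$-Lipschitz $f$ therefore satisfies
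\[
\PP\{|f-\E f|>t\}\le2e^{-ct^2/n}+Cn\,t^{-p},
\]
where $c,C>0$ depend only on $a$ and $b$. This holds at the critical exponent $p$, with no logarithmic loss.

\subsection{Sharpness}\label{sec:sharp}

\paragraph{The Gaussian term.}
Let the $X_i$ be bounded, real, nondegenerate and i.i.d., and let $f=\sum_iX_i$. In Corollary~\ref{cor:innov}, we have $v=\Var f$, while $\kappa$ and $Y^*$ are bounded uniformly in $n$. Let $n\to\infty$ and then $q\to0$. The central limit theorem shows that the constant $2$ under the square root in \eqref{eq:main} cannot be lowered.

\paragraph{The functional $J$.}
Fix $0<x_1\le\cdots\le x_n$ with $x_{k+1}\le\frac32x_k$, and put $x_0=0$. Let $N$ be a random integer with $\PP\{N\ge k\}=2^{-k}$ for $k\ge0$, and let $X_k\deq x_k\1\{N\ge k\}$. This is a Markov chain on the spaces $\{0,x_k\}$, with $0$ absorbing. It satisfies \eqref{eq:chain} with $\theta=3/4$, so we may take $g=4$. With $o_k=0$ and $q=2^{-n}$,
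\[
J_{r^*}(q)=\sum_k(x_k-x_{k-1})\log(1+2^{n-k})\le\sum_k(x_k-x_{k-1})(n-k+1)=\sum_kx_k .
\]
On the event $\{N\ge n\}$, the function $f=\sum_kX_k$ satisfies $f-\E f\ge\frac12\sum_kx_k$. Hence
\[
\PP\big\{f-\E f\ge\tfrac12J_{r^*}(q)\big\}\ge q .
\]
The second term of \eqref{eq:marg} is thus attained, up to an absolute constant, for all these laws of $r^*$. They include bounded tails ($x_k=1$), subgaussian tails ($x_k=\sqrt k$) and polynomial tails ($x_k=2^{k/p}$ with $p>2$). In each of these three cases $\Sigma$ is bounded, so the first term of \eqref{eq:marg} is negligible for large $n$.

The choice $x_k=\sqrt k$ also shows that marginal assumptions of this kind cannot give purely Gaussian tails. Each marginal satisfies $\PP\{X_k>s\}\le2^{-s^2}$, yet $\PP\{f-\E f\ge n^{3/2}/3\}\ge2^{-n}$. This rules out any bound of the form $2e^{-ct^2/n}$. In particular, Theorem~\ref{thm:main} complements \cite[Thm.~4.3]{KR} but does not replace it. That theorem gives Gaussian tails at all scales under a stronger, conditional hypothesis.

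\paragraph{The factor $g^2$.}
Consider a binary tree of depth $d$, ordered by generations, and fix $\theta\in(0,1)$. The root is occupied. Each child of an occupied vertex is occupied independently with probability $\theta/2$, and all other vertices are empty. Let $X$ record the occupied vertices, and let $f$ count them. Then \eqref{eq:H} holds with entries $\theta/2$ on the edges. So \eqref{eq:ham} applies with $g=1/(1-\theta)$ and $\Sigma\le g$, uniformly in $d$. As $d\to\infty$, $f$ increases to the total progeny $N$ of a branching process. By Dwass's formula \cite{Dwass},
\[
\PP\{N=k\}=\frac1k\binom{2k}{k-1}\Big(\frac\theta2\Big)^{k-1}\Big(1-\frac\theta2\Big)^{k+1}=(1-g^{-2})^{k+o(k)} .
\]
Since $-\log(1-g^{-2})\le1/(g^2-1)$, the upper $q$-quantile of $N$ is at least $(1-o(1))(g^2-1)\log(1/q)$ as $q\to0$. So the factor $g^2$ in \eqref{eq:marg} and \eqref{eq:ham} has the right order. The same is true of the factor $\kappa$ in \eqref{eq:main}, since here $\kappa=Y^*=g$.

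\section{Open questions}\label{sec:open}

Theorem~\ref{thm:main} replaces one supremum in the martingale method, the diameter, by an average. The other suprema remain, and we end with three questions.
\begin{itemize}
\item \textbf{Averaged matrices.} Condition \eqref{eq:G} is uniform over the past. Moment bounds with random coupling matrices appear in \cite{CCKR}. Under what conditions can the Gaussian term of \eqref{eq:main} be computed from an averaged matrix?

\item \textbf{Configuration-dependent weights.} We use the worst-case oscillations of $f$. Samson's inequality \cite{Samson} allows them to depend on the configuration, at the price of square roots in the matrix. Is there a version of that inequality for unbounded metrics that needs only marginal moments?

\item \textbf{Constants.} For sums of independent variables, the Fuk--Nagaev inequality holds with the exact leading term $\sqrt{2v\log(1/q)}$ \cite{Rio17}. Can the factor $1/(1-\varepsilon)$ be removed from \eqref{eq:main}, with an absolute constant in front of $\kappa J_{Y^*}(q)$?
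\end{itemize}

\end{document}
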